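\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\spnewtheorem{defn}[theorem]{Definition}{\bfseries}{\itshape}
\spnewtheorem{lem}[theorem]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{cor}[theorem]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{exa}[theorem]{Example}{\itshape}{\rmfamily}

\newcommand{\sn}{\mathsf{n}}
\newcommand{\si}{\mathsf{i}}
\newcommand{\tX}{\mathrm{X}}
\newcommand{\tG}{\mathrm{G}}
\newcommand{\tU}{\mathbin{\mathrm{U}}}
\newcommand{\Vars}{\mathcal{P}}
\newcommand{\fin}{\mathrm{end}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Done}{\mathrm{Done}}
\newcommand{\All}{\bigwedge_{\si=0}^{\sn-1}}
\newcommand{\Some}{\bigvee_{\si=0}^{\sn-1}}

\title{Linear Temporal Logic and Sequential Schemata: a Shorter Round Trip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LTL and Sequential Schemata: a Shorter Round Trip}
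\institute{}

\begin{document}
\maketitle

\begin{abstract}
Aravantinos, Caferra and Peltier showed that Linear Temporal Logic (LTL) and sequential propositional schemata, with numbers written in unary, translate into each other in polynomial time with satisfiability preserved. We give a short self-contained proof. To pass from LTL to schemata, we give the prefix and the loop of an ultimately periodic model the same length and read them side by side, so that the schema never has to locate the loop. A variant with one marker variable gives the bijection between models for arbitrary prefix lengths and periods. The complexity bounds follow, as before, from the PSPACE-completeness of LTL.
\end{abstract}

\section{Introduction}

Linear Temporal Logic \cite{ltl} describes infinite sequences of propositional valuations. Propositional schemata \cite{schemata} describe finite sequences of unspecified length $\sn$, by means of indexed propositions and iterations such as $\All(p_\si\Rightarrow p_{\si+1})$. Aravantinos, Caferra and Peltier \cite{acp} singled out the \emph{sequential} schemata (SPS) and proved them equivalent to LTL in the following sense.
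\begin{itemize}
\item Every SPS translates into an LTL formula whose models are in bijection with its own. The translation takes polynomial time if numbers are unary or bounded, and exponential time if they are binary.
\item Every LTL formula translates in polynomial time into an equisatisfiable SPS of linear size. The models of the SPS, restricted to the indexed propositions in use, are in bijection with the ultimately periodic models of the formula, each taken with a choice of prefix length and period.
\end{itemize}
In particular, satisfiability of SPS with unary numbers is PSPACE-complete.

The second direction is the harder one, because an infinite word $uv^\omega$ must be stored in a finite one. The usual method writes $v$ after $u$ and marks the boundary. Calbrix, Nivat and Podelski \cite{cnp} use a separator, and bounded model checking uses loop selectors \cite{bmc}. The construction of \cite{acp} has two axiomatized marker variables, special rules for the last instant, and a second until connective. It is verified connective by connective, once in each direction.

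We rely on two observations. First, unrolling makes $u$ and $v$ equally long. They can then be stored in two copies of the variables, and the loop is closed by comparing the indices $0$ and $\sn$, which a schema can name directly. Second, the classical tableau conditions of LTL \cite{wvs,sc,cgh} can be written down as an SPS without any further variable: an eventuality costs one iterated disjunction. Correctness thus comes down to one short uniqueness argument, which also yields the existence of ultimately periodic models. Our translations differ from those of \cite{acp}, and we obtain all the properties listed above. The only result used without proof is the PSPACE-completeness of LTL, and only in the final corollary.

Section~\ref{sec:def} fixes the notation and Section~\ref{sec:int} relates the two kinds of interpretations. Sections~\ref{sec:toltl} and~\ref{sec:tosps} give the translations. Section~\ref{sec:disc} compares the proof with earlier work and says which ideas are borrowed.

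\section{Definitions and notations}\label{sec:def}

An \emph{interpretation} over a set $\Vars$ of propositional variables is a sequence $\sigma=\sigma(0),\sigma(1),\dots$ of subsets of $\Vars$. The primitive Boolean connectives are $\top,\neg,\land$, and the others are abbreviations. The size $\#x$ of an expression $x$ is its number of symbols, a variable counting as one symbol.

\subsection{LTL}

\begin{defn}
LTL formulae are built from $\Vars$ with the Boolean connectives, $\tX$ and $\mathrm{U}$. The Boolean connectives have their usual meaning, and
\[
\begin{array}{lcl}
\sigma,t\models p &\ \text{iff}\ & p\in\sigma(t),\\
\sigma,t\models \tX\alpha &\ \text{iff}\ & \sigma,t+1\models\alpha,\\
\sigma,t\models \alpha\tU\beta &\ \text{iff}\ & \text{for some $w\ge t$, $\sigma,w\models\beta$ and $\sigma,j\models\alpha$ whenever $t\le j<w$.}
\end{array}
\]
We call such a $w$ a \emph{witness}. If $\sigma,0\models\phi$, then $\sigma$ is a \emph{model} of $\phi$. We write $\tG\alpha$ for $\neg(\top\tU\neg\alpha)$.
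\end{defn}

\begin{defn}
An interpretation $\sigma$ has \emph{shape} $(k,l)$, where $k\ge0$ and $l\ge1$, if $\sigma(t+l)=\sigma(t)$ for all $t\ge k$. It is \emph{ultimately periodic} (UP) if it has some shape.
\end{defn}

A UP interpretation has infinitely many shapes. The encoding of UP models in \cite{acp} depends on the shape chosen, so the bijection proved there has the triples $(\sigma,k,l)$ as its domain. We keep the shape explicit.

\subsection{Schemata}

We define only the sequential schemata. The letters $\sn$ (the \emph{parameter}) and $\si$ are formal variables, whereas $n,k,l,t$ are natural numbers.

\begin{defn}
A \emph{body} is a Boolean combination of indexed propositions $p_{\si+k}$. An \emph{SPS} is a Boolean combination of expressions of the forms
\[
p_k,\qquad p_{\sn+k},\qquad \All b\quad\text{with $b$ a body.}
\]
We write $\Some b$ for $\neg\All\neg b$.
\end{defn}

\begin{defn}
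A body \emph{holds at} $t$ in $\sigma$ if it is true when each $p_{\si+k}$ is read as $p\in\sigma(t+k)$. A \emph{schema interpretation} is a pair $(\sigma,n)$. It satisfies $p_k$ iff $p\in\sigma(k)$, it satisfies $p_{\sn+k}$ iff $p\in\sigma(n+k)$, and it satisfies $\All b$ iff $b$ holds in $\sigma$ at every $t<n$. Satisfaction extends to Boolean combinations, and a \emph{model} of an SPS is a schema interpretation satisfying it.
\end{defn}

Setting $\sn=n$ and expanding the iterations turns an SPS into a propositional formula, called its \emph{instance} for $n$.

\section{Translating interpretations}\label{sec:int}

\subsection{From schemata to LTL}\label{sec:end}

Let $\fin\notin\Vars$ be a new variable. Let $\llfloor\sigma,n\rrfloor$ be obtained from $\sigma$ by making $\fin$ true exactly at the instants $t\ge n$. The formula $\neg\fin\tU\tG\,\fin$ says that $\fin$ is false before some instant and true from that instant on. Hence $\llfloor\cdot\rrfloor$ is a bijection from the schema interpretations over $\Vars$ onto the models of this formula over $\Vars\cup\{\fin\}$.

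\subsection{From LTL to schemata}\label{sec:lasso}

Fix an LTL formula $\phi$. Let $S$ be its set of subformulae, $\Vars\subseteq S$ its set of variables, and $E\subseteq S$ its set of subformulae of the form $\alpha\tU\beta$. Take a variable $|\psi|$ for each $\psi\in S$. A \emph{labelling} is an infinite sequence of subsets of $S$, which we regard as an interpretation of these variables. The \emph{true labelling} of an interpretation $\sigma$ over $\Vars$ is
\[
\hat\sigma(t)=\{\psi\in S\mid \sigma,t\models\psi\}.
\]

\begin{defn}
The body $\Step$ is $\bigwedge_{\psi\in S}(|\psi|_\si\Leftrightarrow\delta(\psi))$, where
\[
\begin{aligned}
\delta(\top)&=\top, & \delta(\alpha\land\beta)&=|\alpha|_\si\land|\beta|_\si,\\
\delta(p)&=|p|_\si, & \delta(\tX\alpha)&=|\alpha|_{\si+1},\\
\delta(\neg\alpha)&=\neg|\alpha|_\si,\qquad & \delta(\alpha\tU\beta)&=|\beta|_\si\lor(|\alpha|_\si\land|\alpha\tU\beta|_{\si+1}).
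\end{aligned}
\]
For $\psi=\alpha\tU\beta$ in $E$, the body $\Done_\psi$ is $|\psi|_\si\Rightarrow|\beta|_\si$.
\end{defn}

\begin{lem}\label{lem:unique}
For every $\sigma$, the true labelling $\hat\sigma$ is the only labelling that agrees with $\sigma$ on $\Vars$, satisfies $\Step$ at every instant, and satisfies each $\Done_\psi$ at infinitely many instants.
\end{lem}

\begin{proof}
By the semantics of LTL, $\hat\sigma$ satisfies $\Step$ everywhere. Given $t$, it satisfies $\Done_\psi$ at $t$ if $\psi$ is false at $t$, and at a witness $w\ge t$ otherwise.

Suppose that two distinct labellings have the stated properties. Let $\psi$ be a smallest subformula on which they differ, say at instant $t$. It is not a variable, and $\Step$ determines the Boolean and $\tX$ formulae from smaller ones. So $\psi=\alpha\tU\beta$, and the two labellings agree on $\alpha$ and $\beta$. By $\Step$, they can differ on $\psi$ at $t$ only if $\beta$ is false and $\alpha$ is true there. Then each labelling keeps its value of $\psi$ from $t$ to $t+1$, so they differ at $t+1$ too. By induction, one of them makes $\psi$ true and $\beta$ false at every instant from $t$ on. This contradicts the condition on $\Done_\psi$. \qed
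\end{proof}

For a fixed shape, these conditions become finite.

\begin{defn}
A \emph{$(k,l)$-lasso}, where $l\ge1$, is a sequence $\lambda(0),\dots,\lambda(k+l)$ of subsets of $S$ such that:
\begin{description}
\item[(L1)] $\phi\in\lambda(0)$, and $\Step$ holds at every $t<k+l$;
\item[(L2)] $\lambda(k+l)=\lambda(k)$;
\item[(L3)] each $\Done_\psi$ holds at some $t$ with $k\le t<k+l$.
\end{description}
\end{defn}

\begin{lem}\label{lem:lasso}
The map $\sigma\mapsto(\hat\sigma(0),\dots,\hat\sigma(k+l))$ is a bijection from the models of $\phi$ of shape $(k,l)$ onto the $(k,l)$-lassos.
\end{lem}

\begin{proof}
A sequence satisfying (L2) extends in exactly one way to a labelling $\lambda$ of shape $(k,l)$. Every pair $(\lambda(t),\lambda(t+1))$ then already occurs with $t<k+l$, and the values that $\lambda$ takes infinitely often are $\lambda(k),\dots,\lambda(k+l-1)$. So, by Lemma~\ref{lem:unique}, (L1) and (L3) hold iff $\lambda=\hat\sigma$ for a model $\sigma$ of $\phi$, necessarily the restriction of $\lambda$ to $\Vars$. Finally, $\sigma$ and $\hat\sigma$ have the same shapes, because $\sigma(t)=\hat\sigma(t)\cap\Vars$ and $\hat\sigma(t)$ depends only on the suffix $\sigma(t),\sigma(t+1),\dots$ \qed
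\end{proof}

\begin{cor}\label{cor:up}
If $\phi$ is satisfiable, it has a UP model.
\end{cor}

\begin{proof}
Let $\sigma$ be a model. As $S$ is finite, some value $\hat\sigma(k)$ recurs infinitely often. By Lemma~\ref{lem:unique}, we can choose for each $\psi\in E$ an instant $\ge k$ at which $\Done_\psi$ holds in $\hat\sigma$. Take $l\ge1$ such that $k+l$ exceeds these instants and $\hat\sigma(k+l)=\hat\sigma(k)$. Then $\hat\sigma(0),\dots,\hat\sigma(k+l)$ is a $(k,l)$-lasso, and Lemma~\ref{lem:lasso} gives a model of that shape. \qed
\end{proof}

\section{Embedding SPS in LTL}\label{sec:toltl}

\begin{defn}
For an SPS $s$, let $\lfloor s\rfloor=s^\circ\land(\neg\fin\tU\tG\,\fin)$, where $(\cdot)^\circ$ commutes with the Boolean connectives and
\[
\begin{gathered}
(p_k)^\circ=(p_{\si+k})^\circ=\tX^kp,\qquad
(p_{\sn+k})^\circ=\neg\fin\tU(\fin\land\tX^kp),\\
\Bigl(\All b\Bigr)^\circ=b^\circ\tU\fin.
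\end{gathered}
\]
Here $\tX^k$ stands for $k$ copies of $\tX$.
\end{defn}

\begin{theorem}\label{thm:toltl}
For every SPS $s$, the map $\llfloor\cdot\rrfloor$ is a bijection from the models of $s$ onto those of $\lfloor s\rfloor$. The size of $\lfloor s\rfloor$ is $O(\#s)$ if numbers are unary or bounded by a constant, and $2^{O(\#s)}$ if they are binary.
\end{theorem}

\begin{proof}
By Section~\ref{sec:end}, it suffices to show that $(\sigma,n)$ satisfies $s$ iff $\llfloor\sigma,n\rrfloor,0\models s^\circ$, and only the three basic forms of $s$ need checking. The formula $\tX^kp$ holds at $t$ iff $p\in\sigma(t+k)$. This settles $p_k$. It also settles $p_{\sn+k}$, whose translation has $n$ as its only possible witness, and it shows that a body $b$ and its translation $b^\circ$ hold at the same instants. Thus $b^\circ\tU\fin$ says that, for some $w\ge n$, the body $b$ holds at every $t<w$. This is so iff $b$ holds at every $t<n$.

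An indexed proposition with constant $k$ produces $k+O(1)$ symbols, and a connective or an iteration produces $O(1)$. The size bounds follow. \qed
\end{proof}

\section{Embedding LTL in SPS}\label{sec:tosps}

It remains to write (L1)--(L3) as a schema. We keep the notation of Section~\ref{sec:lasso}. Conjunctions over $S$ or $E$ are ordinary finite conjunctions, not iterations. In this section, as in \cite{acp}, two models with the same parameter value $n$ are identified if they agree on the indexed propositions of the instance. For the schemata below, these are all their variables with all the indices $0,\dots,n$.

\subsection{A translation without a loop marker}

An interpretation of shape $(k,l)$ also has shape $(n,n)$ for every positive multiple $n\ge k$ of $l$. We store the prefix in the variables $|\psi|$ and the loop in fresh copies $|\psi|'$.

\begin{exa}
The sequence $A,B,C,B,C,\dots$ has shape $(1,2)$, hence shape $(2,2)$. It is stored as the two rows $A,B,C$ and $C,B,C$. The second row starts and finishes with the last entry of the first.
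\end{exa}

\begin{defn}\label{def:two}
Write $b'$ for the body $b$ with all its variables primed, and let
\[
\begin{aligned}
\lceil\phi\rceil={}&\textstyle\bigl(\Some\top\bigr)\land\bigwedge_{\psi\in S}(|\psi|_\sn\Leftrightarrow|\psi|'_0)\\
&\textstyle{}\land|\phi|_0\land\All(\Step\land\Step')\\
&\textstyle{}\land\bigwedge_{\psi\in S}(|\psi|'_\sn\Leftrightarrow|\psi|'_0)\\
&\textstyle{}\land\bigwedge_{\psi\in E}\Some\Done'_\psi.
\end{aligned}
\]
\end{defn}

\begin{theorem}\label{thm:two}
The schema $\lceil\phi\rceil$ is an SPS of size $O(\#\phi)$, and it is satisfiable iff $\phi$ is. For every $n\ge1$, its models with parameter value $n$ are in bijection with the models of $\phi$ of shape $(n,n)$.
\end{theorem}

\begin{proof}
The iterations apply to bodies, all other indices are $0$ or $\sn$, and each subformula of $\phi$ contributes a bounded number of symbols.

The first line says that $n\ge1$ and that the two rows join into one sequence $\lambda(0),\dots,\lambda(2n)$, where the unprimed and primed variables of index $t\le n$ give $\lambda(t)$ and $\lambda(n+t)$ respectively. The other three lines are (L1), (L2) and (L3) for $k=l=n$. Lemma~\ref{lem:lasso} gives the bijection. By Corollary~\ref{cor:up}, a satisfiable $\phi$ has a model of some shape $(k,l)$, and this model has shape $(n,n)$ for $n=(k+1)l$. \qed
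\end{proof}

\subsection{A translation for all shapes}

Theorem~\ref{thm:two} already represents every UP model. To get exactly one schema model for each triple $(\sigma,k,l)$, we use a single row and record $k$ in a new variable $m$.

\begin{defn}\label{def:one}
Let
\[
\begin{aligned}
\lceil\phi\rceil^*={}&\textstyle m_0\land\neg m_\sn\land\All(m_{\si+1}\Rightarrow m_\si)\\
&\textstyle{}\land|\phi|_0\land\All\Step\\
&\textstyle{}\land\bigwedge_{\psi\in S}\bigl(|\psi|_\sn\Leftrightarrow\Some(m_\si\land\neg m_{\si+1}\land|\psi|_\si)\bigr)\\
&\textstyle{}\land\bigwedge_{\psi\in E}\Some(\neg m_{\si+1}\land\Done_\psi).
\end{aligned}
\]
\end{defn}

\begin{theorem}\label{thm:one}
The schema $\lceil\phi\rceil^*$ is an SPS of size $O(\#\phi)$, and it is satisfiable iff $\phi$ is. Its models are in bijection with the triples $(\sigma,k,l)$ such that $\sigma$ is a model of $\phi$ of shape $(k,l)$. The model attached to a triple has $n=k+l$ and, for $t\le n$, makes $m_t$ true iff $t\le k$ and $|\psi|_t$ true iff $\sigma,t\models\psi$.
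\end{theorem}

\begin{proof}
Syntax and size are checked as before. The first line says that, among $0,\dots,n$, the variable $m$ is true exactly at $0,\dots,k$, for a unique $k<n$. For $t<n$, therefore, $m_t\land\neg m_{t+1}$ means $t=k$, and $\neg m_{t+1}$ means $t\ge k$. So the other three lines are (L1), (L2) and (L3) for $l=n-k$. Apply Lemma~\ref{lem:lasso} and Corollary~\ref{cor:up}. \qed
\end{proof}

In both theorems, the LTL model is recovered by restricting the lasso to $\Vars$ and repeating its loop.

\subsection{Consequences}

Either schema is written directly from the list of subformulae of $\phi$, in polynomial time and linear space. The formula $\lfloor s\rfloor$ is written in time polynomial in $\#s+\#\lfloor s\rfloor$. Hence Theorems~\ref{thm:toltl} and~\ref{thm:one} give the two statements of the introduction. Sistla and Clarke \cite{sc} proved that satisfiability of LTL with $\tX$ and $\mathrm{U}$ is PSPACE-complete, and this now transfers to schemata.

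\begin{cor}
Satisfiability of SPS is PSPACE-complete when numbers are unary or bounded by a fixed positive constant. With binary numbers it belongs to EXPSPACE.
\end{cor}

\begin{proof}
Theorem~\ref{thm:toltl} gives the upper bounds. Theorem~\ref{thm:two} gives hardness, since the only numbers in $\lceil\phi\rceil$ are $0$ and $1$. \qed
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{What has been removed}

From SPS to LTL, the proof in \cite{acp} axiomatizes both ``$t<\sn$'' and ``$t=\sn$'', and its induction contains a second induction for a substitution lemma. Here one variable suffices, and three basic cases are checked.

From LTL to SPS, that proof axiomatizes the prefix and the start of the loop. It adds a second recurrence for every until formula, treats the last instant separately for $\tX$ and for $\mathrm{U}$, and quotes the UP model property. The closest other constructions, the linear encodings of Biere et al.\ \cite{bmc}, produce one propositional formula for each bound rather than a schema. They too use loop selectors, an in-loop flag and auxiliary recurrences for eventualities.

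Definition~\ref{def:two} has no marker and no auxiliary recurrence, at the price of a second copy of the subformula variables. Definition~\ref{def:one} has one copy and one marker. In both, all subformulae are treated alike at the end of the loop. The connectives of $\phi$ are examined only in Lemma~\ref{lem:unique}, on an infinite sequence, where no index wraps around. Soundness, completeness, bijectivity and the UP model property all come from that lemma.

\subsection{What has been borrowed}

The facts of Section~\ref{sec:lasso} are classical. Lemma~\ref{lem:unique} is the correctness of the LTL tableau \cite{wvs,sc}, with the fairness conditions used in \cite{cgh}. The preservation of shapes in Lemma~\ref{lem:lasso} is known as tightness \cite{sb}, and Corollary~\ref{cor:up} is due to Sistla and Clarke \cite{sc}. Naming subformulae and recording a number by a monotone variable are both done in \cite{acp}. Definition~\ref{def:one} is a pared-down version, in the syntax of SPS, of the loop and fairness constraints of \cite{bmc}.

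An end marker also underlies the reduction of finite-trace LTL to LTL by De Giacomo and Vardi \cite{dv}. Rendering a bounded ``always'' by an until, as in $b^\circ\tU\fin$, appears in a note of Duret-Lutz \cite{dl}. Unrolling is a familiar way of aligning different lassos; see for instance \cite{hssb}. We are not aware of an earlier use of it to align a prefix with its own loop and so remove the marker from such a translation.

\section{Conclusion and future work}

With unary numbers, the polynomial equivalence of LTL and SPS reduces to the uniqueness of the true labelling and a transcription of three conditions on a lasso. We have not implemented the translations. It remains to be seen whether removing the loop marker also helps the decision procedures for schemata, which otherwise have to branch on the position of the loop.

\end{document}
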